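# Last-Iterate Convergence in Max-Min Multi-Objective Reinforcement Learning: A Bellman-Subsolution Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the linear last-iterate convergence of ERAM, the algorithm of Byeon, Park, Chae, Leshem and Sung for max-min multi-objective reinforcement learning. A softmax policy does not change when a constant is subtracted from its logits. We choose this constant at every iteration so that the logits stay below their own Bellman update in one fixed Markov decision process. The analysis then reduces to two scalar inequalities and one induction, which cover exact and approximate policy evaluation together. The argument recovers the original theorems in full. It also needs less regularization, requires no separation between the two step sizes, and gives an error floor that does not depend on them.

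## 1 Introduction

In multi-objective reinforcement learning (MORL), a policy $\pi$ earns $K$ expected returns $V_1^\pi,\dots,V_K^\pi$. When these belong to different users of a shared resource, it is natural to judge the policy by the smallest one. This is **max-min MORL** [1, 2]. Byeon et al. [1] treat it as a regularized zero-sum game between a *Learner*, who picks the policy, and an *Adversary*, who weights the objectives. Their algorithm, ERAM, gives the first player a natural policy gradient (NPG) step and the second a mirror descent step. Their main result [1, Theorem 4.1] is that the iterates converge linearly to the equilibrium from any initialization.

The proof in [1] extends the NPG analysis of Cen et al. [3]. It tracks three optimality gaps and a supplementary term. Controlling that term requires a performance improvement lemma and a bound on the movement of the weights. The rate then comes from locating the largest root of the characteristic polynomial of a $3\times3$ matrix, and the calculation is repeated for approximate evaluation.

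We show that the supplementary term is an effect of how the logits are normalized. With a different normalization it is identically zero, and the steps built around it become unnecessary. This paper makes two contributions:

- We prove both convergence theorems of [1] by one elementary argument, which imports no lemma from the policy gradient literature.
- We obtain stronger statements from the same argument. The condition on the regularization loses its factor $12K$, the Adversary need not be slower than the Learner, and an evaluation error $\delta$ costs $O(\delta)$ rather than $O(\delta/\epsilon^2)$, where $\epsilon$ is the step-size parameter of [1].

## 2 Background

**Multi-objective Markov decision process.** Let $S$ and $A$ be finite state and action sets, $P$ a transition kernel, $\mu$ an initial distribution and $\gamma\in(0,1)$ a discount factor. The reward is $\mathbf r=(r_1,\dots,r_K)$, and $R=\max_{s,a,k}|r_k(s,a)|$. For a policy $\pi$, let $Q_k^\pi(s,a)$ and $V_k^\pi(s)$ be the usual unregularized discounted values of $r_k$. The vector $\mathbf V^\pi\in\mathbb R^K$ has entries $\mathbb E_{s\sim\mu}V_k^\pi(s)$. Weights $w$ lie in the probability simplex $\Delta^K$.

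Throughout, $\|\cdot\|$ is the supremum norm. Inequalities between arrays, and the addition of a scalar to an array, are entrywise. The softmax of an array on $S\times A$ is taken separately at each state.

**Soft Bellman operators.** Fix $\tau>0$. For $q\in\mathbb R^{S\times A}$, define

$$
\begin{aligned}
(T_w^\pi q)(s,a)&=\langle w,\mathbf r(s,a)\rangle+\gamma\,\mathbb E_{s'}\,\mathbb E_{a'\sim\pi(\cdot|s')}\big[q(s',a')-\tau\log\pi(a'|s')\big],\\
(T_w q)(s,a)&=\langle w,\mathbf r(s,a)\rangle+\gamma\,\mathbb E_{s'}\Big[\tau\log\sum_{a'}e^{q(s',a')/\tau}\Big],
\end{aligned}
$$

where $s'\sim P(\cdot|s,a)$. We recall their standard properties [5]. The operator $T_w^\pi$ is affine. The difference $T_wq-T_w^\pi q$ equals $\gamma\tau\,\mathbb E_{s'}D_{\rm KL}\big(\pi(\cdot|s')\,\|\,\operatorname{softmax}(q(s',\cdot)/\tau)\big)$, so

$$
T_w^\pi q\le T_wq,\quad\text{with equality if }\pi=\operatorname{softmax}(q/\tau).\tag{1}
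$$

Let $F$ be either operator. It is monotone, and $F(q+c)=Fq+\gamma c$ for scalars $c$. Hence it is a $\gamma$-contraction with a unique fixed point $q_F$. Iterating $F$ from $q$ gives

$$
q\le Fq\ \Longrightarrow\ Fq\le q_F,\qquad\text{and, for every }q,\quad \|q-q_F\|\le\frac{\|Fq-q\|}{1-\gamma}.\tag{2}
$$

The fixed point of $T_w^\pi$ is the soft action value $Q^\pi_{w,\tau}$. The fixed point of $T_w$ is the optimal soft action value $Q^*_{w,\tau}$. By (1) and (2), $Q^\pi_{w,\tau}\le Q^*_{w,\tau}$.

**The regularized game.** Fix $\tau_w>0$. The Learner maximizes, and the Adversary minimizes,

$$\langle w,\mathbf V^\pi\rangle+\tau\tilde H(\pi)-\tau_wH(w).$$

Here $H$ is the Shannon entropy and $\tilde H(\pi)=\mathbb E_{\mu,\pi}[-\sum_n\gamma^n\log\pi(a_n|s_n)]$. As in the proof in [1], the equilibrium is the pair of mutual best responses

$$
\pi^*=\operatorname{softmax}\big(Q^*_{w^*,\tau}/\tau\big),\qquad w^*=\operatorname{softmax}\big(-\mathbf V^{\pi^*}/\tau_w\big).\tag{3}
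$$

Composing the two responses gives a continuous map of $\Delta^K$ to itself, so a solution exists by Brouwer's theorem. By (1), $Q^{\pi^*}_{w^*,\tau}=Q^*_{w^*,\tau}$.

**The ERAM algorithm.** Choose step sizes $0<\eta\le(1-\gamma)/\tau$ and $\lambda>0$, and put

$$\alpha=1-\frac{\eta\tau}{1-\gamma},\qquad\beta=\frac1{1+\lambda\tau_w}.$$

Starting from any $\pi_0$ and $w_0$ with positive entries, tabular ERAM [1] iterates

$$
\pi_{t+1}(a|s)\propto\pi_t(a|s)^\alpha e^{(1-\alpha)\widehat Q_t(s,a)/\tau},\qquad
w_{t+1}(k)\propto w_t(k)^\beta e^{-(1-\beta)\widehat{\mathbf V}_t(k)/\tau_w}.\tag{4}
$$

Policy evaluation is *exact* if $\widehat Q_t=Q^{\pi_t}_{w_t,\tau}$ and $\widehat{\mathbf V}_t=\mathbf V^{\pi_t}$.

## 3 The Proposed Argument

### 3.1 One fixed decision process

The Learner's reward changes with $w_t$, but we measure everything against the fixed reward $\langle w^*,\mathbf r\rangle$. Write

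$$T^\pi=T^\pi_{w^*},\qquad T=T_{w^*},\qquad Q^\pi=Q^\pi_{w^*,\tau},\qquad Q^*=Q^*_{w^*,\tau}.$$

Since $Q^\pi_{w,\tau}$ is fixed by $T_w^\pi$, we have

$$
T^\pi Q^\pi_{w,\tau}-Q^\pi_{w,\tau}=\langle w^*-w,\mathbf r\rangle,\qquad\|\langle w^*-w,\mathbf r\rangle\|\le R\|w^*-w\|_1.\tag{5}
$$

A wrong weight therefore appears as a Bellman residual, just as an evaluation error does. One scalar records both:

$$d_t=\frac{\|T^{\pi_t}\widehat Q_t-\widehat Q_t\|}{1-\gamma}.$$

### 3.2 Logits that remain subsolutions

Call $q$ a *subsolution* of an operator $F$ if $q\le Fq$. Define

$$
x_0=\tau\log\pi_0-\frac R{1-\gamma},\qquad x_{t+1}=\alpha x_t+(1-\alpha)\big(\widehat Q_t-d_t\big).\tag{6}
$$

Softmax ignores the subtracted scalars, so (4) gives $\pi_t=\operatorname{softmax}(x_t/\tau)$. The shifts belong to the analysis and leave the algorithm unchanged. Their purpose is to make $x_{t+1}$ an average of two subsolutions of the same affine operator $T^{\pi_t}$.

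**Lemma 3.1.** *Let $e_t=\|Q^*-x_t\|$. For arbitrary arrays $\widehat Q_t$ and all $t\ge0$,*

$$
x_t\le Tx_t\le Q^{\pi_t}\le Q^*,\tag{7}
$$

$$
\|Q^*-Q^{\pi_t}\|\le\gamma e_t,\qquad e_{t+1}\le(1-\eta\tau)\,e_t+\eta\tau\,\frac{2d_t}{1-\gamma}.\tag{8}
$$

*Proof:* See Appendix A.

The supplementary term in [1, 3] measures how far the logits exceed the current action values. By (7), our logits never exceed $Q^{\pi_t}$.

## 4 Theoretical Analysis

The strength of the coupling between the players, and the resulting rate, are

$$
\kappa=\frac{R}{(1-\gamma)^2\sqrt{\tau\tau_w}},\qquad\rho=1-(1-\kappa)\min\{\eta\tau,\ 1-\beta\}.
$$

If $\kappa<1$, then $0<\rho<1$. In that case we also use two constants, neither of which depends on the step sizes:

$$
C=\max\Big\{\frac{\|Q^*-x_0\|}{2\sqrt\tau},\ \frac{\|\mathbf V^{\pi^*}+\tau_w\log w_0\|}{\sqrt{\tau_w}}\Big\},\qquad
D=\frac1{1-\kappa}\max\Big\{\frac2{(1-\gamma)^2\sqrt\tau},\ \frac1{\sqrt{\tau_w}}\Big\}.
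$$

**Exact policy evaluation:** The first theorem holds for all step sizes allowed in (4).

**Theorem 4.1.** *Suppose that $\kappa<1$ and policy evaluation is exact. Then for all $t\ge0$, with $M_t=C\rho^t$,*

$$
\begin{aligned}
\|\log\pi^*-\log\pi_t\|&\le 2M_t/\sqrt\tau,\\
\|w^*-w_t\|\le\|w^*-w_t\|_1&\le M_t/\sqrt{\tau_w},\\
\|Q^{\pi^*}_{w^*,\tau}-Q^{\pi_t}_{w_t,\tau}\|&\le2\sqrt\tau\,M_t.
\end{aligned}\tag{9}
$$

*Proof:* See Appendix B.

The theorem applies to every solution of (3), so that solution is unique. We now specialize to the parameters of [1]:

$$
\tau_w\ge\frac{12K(R+\tau\log|A|)^2}{\tau(1-\gamma)^4},\qquad\eta=\frac{\epsilon(1-\gamma)}\tau,\qquad\lambda=\frac{\epsilon^2}{\tau_w(1-\epsilon^2)}.\tag{10}
$$

**Corollary 4.2** (Theorem 4.1 and Corollary 4.2 of [1]). *Assume (10), $0<\epsilon\le1-\gamma$ and exact evaluation. Then (9) holds with $M_t=C\rho^t$ and $0<\rho<1-\epsilon^2/2$. In particular, all three gaps fall below $\epsilon_{acc}$ within $O(\epsilon^{-2}\log(1/\epsilon_{acc}))$ iterations.*

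*Proof:* By (10), $\kappa^2\le1/(12K)$, so $\kappa<1/2$. Also $1-\beta=\epsilon^2\le\epsilon(1-\gamma)=\eta\tau$. Thus $\rho=1-(1-\kappa)\epsilon^2<1-\epsilon^2/2$, and $\rho^t\le e^{-t\epsilon^2/2}$. ∎

The thresholds $\epsilon_0$ obtained in [1] are at most $1-\gamma$, so their entire range of $\epsilon$ is covered.

**Approximate policy evaluation:** Evaluation errors add a constant to the bound and leave the rate unchanged.

**Theorem 4.3.** *Suppose that $\kappa<1$ and that, for all $t$,*

$$
\|\widehat Q_t-Q^{\pi_t}_{w_t,\tau}\|\le\delta,\qquad\|\widehat{\mathbf V}_t-\mathbf V^{\pi_t}\|\le\delta.\tag{11}
$$

*Then (9) holds with $M_t=C\rho^t+D\delta$.*

*Proof:* See Appendix B.

In [1], the second accuracy assumption is placed on estimates of $Q_k^{\pi_t}$. Averaging those estimates over $s\sim\mu$ and $a\sim\pi_t(\cdot|s)$ gives a vector $\widehat{\mathbf V}_t$ satisfying (11).

**Corollary 4.4** (Theorem 4.3 of [1]). *Assume (10), (11) and $0<\epsilon\le1-\gamma$. Then (9) holds with $M_t=C\rho^t+D\delta/\epsilon^2$ and $0<\rho<1-\epsilon^2/2$.*

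*Proof:* The rate is the one in Corollary 4.2, and $\delta\le\delta/\epsilon^2$. ∎

**Remark 4.5.** Under the regularization assumed in [1], neither small steps nor two time scales are needed. For example, $\eta=(1-\gamma)/\tau$ and any $\beta\le\gamma$ give $\rho=1-(1-\kappa)(1-\gamma)$. Theorem 4.3 also shows that $\delta=O(\epsilon_{acc})$ suffices for accuracy $\epsilon_{acc}$, whereas [1, Corollary 4.4] asks for $\delta=O(\epsilon^2\epsilon_{acc})$.

## 5 Related Works

**Max-min MORL.** Park et al. [2] gave a convex formulation of the entropy-regularized problem. The game, the algorithm and the statements in Corollaries 4.2 and 4.4 are due to Byeon et al. [1], whose proof is the only earlier one we know. We keep their use of unnormalized logits, which comes from [3]. Our recursion for the Adversary is also theirs, with the Lipschitz constant derived directly. The two proofs differ as follows.

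| | Proof in [1] | This paper |
|---|---|---|
| Quantities with recursive bounds | three gaps and a supplementary term | two gaps |
| Imported lemmas | [3, Lemmas 1 and 4], [4, Lemma 15] | none |
| Bound on $w_{t+1}-w_t$ | required | not used |
| Source of the rate | Perron–Frobenius theorem and roots of a cubic | induction on a common upper bound |
| Approximate evaluation | separate derivation | same derivation |

**Bellman-operator analyses of NPG.** For a fixed reward, the rate $1-\eta\tau$ in (8) is that of Cen et al. [3]. Their Theorem 2 allows errors of size $\delta$, but its floor $\frac{2\delta}{1-\gamma}(1+\frac\gamma{\eta\tau})$ diverges as $\eta\to0$. Using it in place of Lemma 3.1 would make the condition on $\tau_w$ depend on the step size. The view of such updates as soft greedy steps on averaged action values appears in Vieillard et al. [6]. Nanda and Chen [7] develop this view into a Bellman-operator convergence analysis of NPG.

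**Subsolutions and constant shifts.** Monotone convergence from a subsolution is a classical tool for modified policy iteration; see Puterman and Shin [8] and Bertsekas [9, Section 2.5]. Sidford et al. [10] lower their value estimates by an error bound in order to preserve the subsolution property. For policy mirror descent with a temporal-difference critic, Liu et al. [11] shift the initial critic to a subsolution without changing the policies. Chen et al. [12] handle the regularized case with a decaying scalar correction. Lemma 3.1 adapts this device: we shift the logits at every iteration, and the shift absorbs the opponent's distance from equilibrium. Our final induction is a small-gain argument in the sense of Zames [13].

**Primal-dual methods.** For constrained decision processes, Ding et al. [14] and Müller et al. [15] prove last-iterate guarantees with occupancy-weighted KL potentials, and Lu et al. [16] use a tracking analysis. These works treat projected-gradient updates of Lagrange multipliers rather than the iteration (4).

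## 6 Conclusion

We have proved the convergence theorems for ERAM by normalizing the Learner's logits to be Bellman subsolutions for the equilibrium reward. After rescaling, each player's next error is at most a weighted average of its current error and $\kappa$ times its opponent's, plus a term for evaluation error. Linear convergence follows whenever $\kappa<1$. Like the condition in [1], this requires strong regularization. We make no claim about $\kappa\ge1$, function approximation, or the adaptive variant ARAM of [1].

## Appendix A. Proof of Lemma 3.1

Since $\pi_t=\operatorname{softmax}(x_t/\tau)$, (1) gives $T^{\pi_t}x_t=Tx_t$. We show $x_t\le Tx_t$ by induction. At the start,

$$Tx_0=\langle w^*,\mathbf r\rangle-\frac{\gamma R}{1-\gamma}\ge-\frac R{1-\gamma}\ge x_0.$$

Suppose that $x_t\le Tx_t$, so that $x_t$ is a subsolution of $T^{\pi_t}$. The array $\widehat Q_t-d_t$ is one as well, by the definition of $d_t$:

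$$T^{\pi_t}(\widehat Q_t-d_t)=T^{\pi_t}\widehat Q_t-\gamma d_t\ge\widehat Q_t-(1-\gamma)d_t-\gamma d_t=\widehat Q_t-d_t.$$

Because $T^{\pi_t}$ is affine, their convex combination $x_{t+1}$ is also a subsolution of $T^{\pi_t}$. By (1), $x_{t+1}\le T^{\pi_t}x_{t+1}\le Tx_{t+1}$, which completes the induction.

Now (2) with $F=T^{\pi_t}$ gives $Tx_t=T^{\pi_t}x_t\le Q^{\pi_t}\le Q^*$, proving (7). Consequently

$$0\le Q^*-Q^{\pi_t}\le TQ^*-Tx_t\le\gamma e_t.$$

By (2) again, $\|\widehat Q_t-Q^{\pi_t}\|\le d_t$. Subtracting (6) from $Q^*$ therefore gives

$$e_{t+1}\le\alpha e_t+(1-\alpha)(\gamma e_t+2d_t).$$

This is (8), since $1-\alpha=\eta\tau/(1-\gamma)$. ∎

## Appendix B. Proof of Theorems 4.1 and 4.3

We prove Theorem 4.3. Theorem 4.1 is the case $\delta=0$.

### B.1 Two standard estimates

**Softmax.** Let $p_\theta=\operatorname{softmax}(z+\theta h)$, where the entries of $h$ lie in an interval of length $\ell$. Then $\frac{d}{d\theta}\log p_\theta(i)=h_i-\mathbb E_{p_\theta}h$, which has absolute value at most $\ell$. Moreover,

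$$\Big\|\frac{d}{d\theta}p_\theta\Big\|_1=\mathbb E_{p_\theta}|h-\mathbb E_{p_\theta}h|\le\sqrt{\operatorname{Var}_{p_\theta}h}\le\frac\ell2.$$

Integrating over $\theta\in[0,1]$ gives

$$
\|\log p_1-\log p_0\|\le\ell,\qquad\|p_1-p_0\|_1\le\ell/2.\tag{12}
$$

**Values** (cf. [17]). For two policies $\pi,\pi'$, the Bellman equations show that $g=V_k^\pi-V_k^{\pi'}$ satisfies

$$g(s)=\sum_a\big(\pi(a|s)-\pi'(a|s)\big)Q_k^\pi(s,a)+\gamma\,\mathbb E_{a\sim\pi'(\cdot|s)}\mathbb E_{s'}\,g(s').$$

Taking supremum norms and using $\|Q_k^\pi\|\le R/(1-\gamma)$, we get

$$
\|\mathbf V^\pi-\mathbf V^{\pi'}\|\le\frac R{(1-\gamma)^2}\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1.\tag{13}
$$

### B.2 Recursive bounds for the two gaps

Define the Adversary's logits and their gap by

$$y_0=-\tau_w\log w_0,\qquad y_{t+1}=\beta y_t+(1-\beta)\widehat{\mathbf V}_t,\qquad f_t=\|\mathbf V^{\pi^*}-y_t\|.$$

By (4), $w_t=\operatorname{softmax}(-y_t/\tau_w)$. The entries of $\mathbf V^{\pi^*}-y_t$ lie in $[-f_t,f_t]$. By (7), those of $Q^*-x_t$ lie in $[0,e_t]$. Hence (3) and (12) give

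$$
\|\log\pi^*-\log\pi_t\|\le\frac{e_t}\tau,\qquad\max_s\|\pi^*(\cdot|s)-\pi_t(\cdot|s)\|_1\le\frac{e_t}{2\tau},\qquad\|w^*-w_t\|_1\le\frac{f_t}{\tau_w}.\tag{14}
$$

**Learner.** Replacing $Q^{\pi_t}_{w_t,\tau}$ by $\widehat Q_t$ changes the residual in (5) by at most $(1+\gamma)\delta\le2\delta$. Thus $(1-\gamma)d_t\le Rf_t/\tau_w+2\delta$, and (8) yields

$$
e_{t+1}\le(1-\eta\tau)e_t+\eta\tau\,\frac2{(1-\gamma)^2}\Big(\frac{Rf_t}{\tau_w}+2\delta\Big).\tag{15}
$$

**Adversary.** We have $f_{t+1}\le\beta f_t+(1-\beta)\|\mathbf V^{\pi^*}-\widehat{\mathbf V}_t\|$. By (11), (13) and (14),

$$
f_{t+1}\le\beta f_t+(1-\beta)\Big(\frac{Re_t}{2\tau(1-\gamma)^2}+\delta\Big).\tag{16}
$$

### B.3 The induction

Put $u_t=e_t/(2\sqrt\tau)$ and $v_t=f_t/\sqrt{\tau_w}$, so that $C=\max\{u_0,v_0\}$. By the definitions of $\kappa$ and $D$, (15) and (16) imply

$$
\begin{aligned}
u_{t+1}&\le(1-\eta\tau)\,u_t+\eta\tau\,\big(\kappa v_t+(1-\kappa)D\delta\big),\\
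v_{t+1}&\le\beta\,v_t+(1-\beta)\big(\kappa u_t+(1-\kappa)D\delta\big).
\end{aligned}
$$

We claim that $u_t,v_t\le M_t=C\rho^t+D\delta$. This holds at $t=0$. Suppose that it holds at $t$. With $\sigma=\eta\tau$ in the first line and $\sigma=1-\beta$ in the second, each right-hand side is at most

$$\big(1-(1-\kappa)\sigma\big)C\rho^t+D\delta\le M_{t+1}.$$

This proves the claim, and the first two bounds in (9) follow from (14).

For the third bound, (2) and (5) give $\|Q^{\pi_t}-Q^{\pi_t}_{w_t,\tau}\|\le R\|w^*-w_t\|_1/(1-\gamma)$. Combining this with (8) and (14),

$$
\|Q^*-Q^{\pi_t}_{w_t,\tau}\|\le\gamma e_t+\frac{Rf_t}{(1-\gamma)\tau_w}=\sqrt\tau\,\big(2\gamma u_t+(1-\gamma)\kappa v_t\big)\le2\sqrt\tau\,M_t.
$$

Since $Q^*=Q^{\pi^*}_{w^*,\tau}$, the proof is complete. ∎
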